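# The Fewest Comparisons That Can Determine an Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ordinal embedding places $n$ objects in $\mathbb R^d$ so as to agree with comparisons of the form "$a$ is closer to $b$ than to $c$." A set of comparisons determines the embedding if, in $\mathbb R^d$, it implies the outcome of all $\Theta(n^3)$ comparisons. Jamieson and Nowak showed that a query strategy needs $\Omega(dn\log n)$ comparisons in the worst case. We ask how many are needed for every embedding, even when the best queries are known in advance. For $d\ge2$ and $n\ge d+2$, we prove that every embedding without ties needs at least $\max\{n-1,\binom{d+2}{2}-1\}$ comparisons, and we construct one that is determined by $n+d^2/2+O((n+d^2)^{5/6})$. When $d=o(\sqrt n)$, the best case therefore takes asymptotically one comparison per object, although each object has $d$ unknown coordinates. We also show that the least number of sides of a cell of equivalent embeddings is $\Theta(n+d^2)$. This gives a sharp form of the lower bound for randomly selected queries.**

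## I. Introduction

Let $x=(x_1,\dots,x_n)$ be an embedding of $n$ objects in $\mathbb R^d$, and write $|ab|$ for the distance between objects $a$ and $b$ in the embedding under discussion. A *constraint* is an inequality $|ab|<|ac|$ on three distinct objects, with *anchor* $a$. Suppose $x$ has no ties, so that it satisfies $n\binom{n-1}{2}$ constraints. The embeddings in $\mathbb R^d$ that satisfy all of them form the *cell* of $x$. A *certificate* for $x$ is a subset of these constraints whose solutions in $\mathbb R^d$ all lie in the cell.

Jamieson and Nowak [1] asked for the minimum number of comparisons that determine an embedding in this sense. By counting cells, they obtained a lower bound of $\Omega(dn\log n)$ for $d\ll n$. Such a count bounds the cost of a query strategy on its worst input. It does not say how many comparisons a given embedding needs. One might expect at least about $dn$, since a bounded polyhedron has more sides than dimensions.

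We determine how far the lower bound can be strengthened into a statement about every embedding. Let $m(n,d)$ be the least size of a certificate for any tie-free embedding. For $d\ge2$ and $n\ge d+2$, we prove
$$
\max\Big\{n-1,\ \tbinom{d+2}{2}-1\Big\}\ \le\ m(n,d)\ \le\ n+\frac{d^2}{2}+O\big((n+d^2)^{5/6}\big),\tag{1}
$$
with an absolute implied constant. Thus $m(n,d)=\Theta(n+d^2)$. Moreover, $m(n,d)\sim n$ if $d=o(\sqrt n)$, and $m(n,d)\sim d^2/2$ if $n=o(d^2)$. In the best case, the dimension is paid for only once.

The main work is the upper bound. Adding a constant to all squared distances preserves every comparison and can be realized in a higher dimension. Any rigidity must therefore come from the bound on the dimension. We use about $d^2/2$ constraints to extract one sharp inequality from that bound. This inequality then pulls all the remaining constraints taut.

Section II discusses earlier work. Section III proves the lower bounds, and Section IV gives the construction. Section V draws consequences for query selection, and Section VI states what remains open.

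## II. Related work

The model is that of [1], and a certificate is a teaching set in the sense of Goldman and Kearns [2]. Listing the consecutive comparisons in each object's ranking always gives a certificate of size $n(n-2)$. It is conjectured in [1] that $O(dn\log n)$ adaptive queries suffice. We know of no published construction of certificates of size $O(n)$ in any fixed dimension $d\ge2$.

When only one point is unknown, the cells are convex polyhedra. This case was studied in [3], and Bodini [4] recently corrected and sharpened its analysis by counting the sides of random cells. Our cells are bounded by indefinite quadrics, which lets them have far fewer sides than dimensions.

Another line of work recovers coordinates or distances approximately [5], [6], [7]. This does not settle comparisons between nearly equal distances, as a certificate must. Ellenberg and Jain [8] used sets without three-term progressions to limit the accuracy of recovery on the line. We use the same correspondence between ties and progressions.

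Our lower bounds use two known tools. Every order on the pairs is realized by a perturbed regular simplex (see [9]), and the rank of a solution can be reduced by the theorem of Barvinok [10] and Pataki [11]. Avdiukhin et al. [12] showed that $m$ consistent comparisons can be realized in dimension $O(\sqrt m)$. Their result would also give the order $d^2$ in Theorem 1. Our construction borrows taut cables and struts from the theory of tensegrities [13]. Doing arithmetic with geometric gadgets is an old idea that goes back at least to Kempe's linkages [14].

## III. The geometry of a certificate

Throughout the paper, $d\ge2$ and $n\ge d+2$. In this section, $x$ is any tie-free embedding.

### A. A lower bound for every embedding

We first show that a small set of constraints cannot take advantage of the dimension.

**Lemma 1.** *[10], [11] If a system of fewer than $\binom{r+2}{2}$ linear equations in a symmetric matrix has a positive semidefinite solution, then it has one of rank at most $r$.*

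**Lemma 2.** *Let $r\le n-2$, and let $S$ be a set of at most $\binom{r+2}{2}-2$ constraints of $x$. Some embedding in $\mathbb R^r$ satisfies $S$ and strictly reverses a constraint of $x$.*

*Proof:* Regard $S$ as an acyclic directed graph whose vertices are the $\binom n2$ pairs of objects. It has fewer than $\binom n2-1$ edges, so it is disconnected. The line graph of $K_n$ is connected, so some pairs $ab$ and $ac$ lie in different components. Add the constraint on these two pairs that $x$ violates. The graph remains acyclic, so a small perturbation of the edge lengths of a regular simplex satisfies all $|S|+1$ constraints.

Each constraint concerns a difference of squared distances, which is linear in the Gram matrix. Lemma 1 reproduces these $|S|+1$ differences in dimension $r$. ■

**Theorem 1.** *For $d\ge2$ and $n\ge d+2$, every certificate has at least $\max\{n-1,\binom{d+2}{2}-1\}$ constraints.*

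*Proof:* Lemma 2 with $r=d$ gives the second bound. For the first, join objects $a$ and $b$ whenever the certificate contains a constraint $|ab|<|ac|$. If there are fewer than $n-1$ constraints, the objects split into two nonempty groups with no edge between them. One group contains two objects $a,a'$.

Translate the other group by $\pm t(x_a-x_{a'})$, with $t$ large. The shorter distance in each constraint is unchanged, and the longer is unchanged or very large. Both embeddings therefore satisfy the certificate. But a translated object is closer to $a$ in one of them and to $a'$ in the other. ■

### B. Counting the sides of a cell

Call a constraint of $x$ a *side* of its cell if some embedding in $\mathbb R^d$ reverses it and satisfies all the other constraints of $x$. Every certificate contains every side. The sides alone might allow further solutions far from the cell, so counting them needs a separate argument.

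**Theorem 2.** *For $d\ge2$ and $n\ge d+2$, every cell has at least $\max\{n/3,\ d^2/8\}$ sides.*

*Proof:* Let $E$ be the set of sides, and let $U$ be the connected component of $x$ in the open set of solutions of $E$. We claim that no point of $U$ strictly reverses a constraint of $x$.

Each query asks for the sign of a quadratic form
$$|ab|^2-|ac|^2=\langle x_c-x_b,\ 2x_a-x_b-x_c\rangle .$$
This form takes both signs near each of its zeros. It has rank $2d\ge4$, so it is irreducible, and different queries give non-proportional forms. Hence the set $\Sigma$ on which at least two forms vanish has codimension at least two, and $U\setminus\Sigma$ is connected and dense in $U$.

At a boundary point of the cell in $U\setminus\Sigma$, exactly one form would vanish. A perturbation would reverse that constraint alone, making it a side. This is impossible, because sides hold strictly in $U$. Thus $U\setminus\Sigma$ lies in the cell, and the claim follows.

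If $|E|<n/3$, some object occurs in no side. It can be moved anywhere without leaving $U$, which contradicts the claim.

Next put $r=\lfloor d/2\rfloor$, and suppose $|E|\le\binom{r+2}{2}-2$. For a positive semidefinite $d\times d$ matrix $M$, the values of the forms in $E$ at $(M^{1/2}x_i)_i$ are linear in $M$. By Lemma 1, some $M$ of rank at most $r$ gives the same values as $I$. The segment from $I$ to $M$ moves $x$ within $U$ to an embedding $x'$ in an $r$-dimensional subspace.

Lemma 2 gives an embedding $y$ in the orthogonal complement that satisfies $E$ and reverses a constraint of $x$. Along the path $\sqrt{1-t}\,x'+\sqrt t\,y$, squared distances are affine in $t$. Hence $y\in U$, a contradiction. It follows that $|E|\ge r(r+3)/2\ge d^2/8$. ■

## IV. An embedding with a short certificate

The construction has three parts. A *core* of about $d$ objects forces one sharp inequality between two lengths. A few planar *gadgets* convert it into nearly sharp bounds on other lengths. Those bounds hold taut a *ruler*, which contains almost all the remaining objects.

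Every object will have an *ideal position*. The ideal positions may have ties, but they will be a limit of solutions of our constraints.

### A. The core

Call $p_1,\dots,p_N$ *nested* if
$$
|p_2p_1|<|p_3p_2|<|p_3p_1|<|p_4p_3|<|p_4p_2|<|p_4p_1|<\dots<|p_Np_1|.\tag{2}
$$
Consecutive pairs share an object, so (2) consists of $\binom N2-1$ constraints. They settle all comparisons among these objects, and the points $p_k=3^k$ on a line satisfy them. In particular,
$$m(n,d)\le\tbinom n2-1.\tag{3}$$

A nested set that is not widely spread must have almost full rank.

**Lemma 3.** *Let $p_1,\dots,p_N\in\mathbb R^d$ be a limit of nested sets, with $|p_1p_N|=1$ and $|p_1p_2|^2=\alpha>0$. There is a subspace $V\subset\mathbb R^N$ of codimension at most $1+2\sqrt N/\alpha$ on which*
$$\sum_i\lambda_i=0\qquad\text{and}\qquad\Big\|\sum_i\lambda_ip_i\Big\|^2\ge\frac\alpha4\|\lambda\|^2.$$
*In particular, $N\le d+1+2\sqrt N/\alpha$.*

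*Proof:* Let $G_t$ be the adjacency matrix of the pairs with squared length at most $t$. For $i\ne j$, we have $|p_ip_j|^2=1-\int_\alpha^1(G_t)_{ij}\,dt$. If $\sum\lambda_i=0$, then
$$
2\Big\|\sum_i\lambda_ip_i\Big\|^2=-\sum_{i\ne j}\lambda_i\lambda_j|p_ip_j|^2
=\alpha\|\lambda\|^2+\int_\alpha^1\lambda^T(I+G_t)\lambda\,dt .
$$
By (2), the edges of $G_t$ split into a clique and a star. The identity plus the adjacency matrix of a clique is positive semidefinite. A star has at most one negative eigenvalue, of magnitude at most $\sqrt N$. The integral is therefore at least $-\lambda^TM\lambda$, for a positive semidefinite $M$ of trace at most $\sqrt N$.

At most $2\sqrt N/\alpha$ eigenvalues of $M$ exceed $\alpha/2$. Take $V$ to be the vectors of sum zero orthogonal to the corresponding eigenvectors. ■

Let $\alpha_N$ be the supremum of $|p_1p_2|^2/|p_1p_N|^2$ over nested sets in $\mathbb R^d$. Then $\alpha_2=1$, and Lemma 3 gives $\alpha_N\to0$.

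We also have $\alpha_{N+1}\ge\alpha_N/4$. Indeed, for $j<N$ the affine function $w\mapsto\|w-p_j\|^2-\|w-p_{j+1}\|^2$ is negative at $p_1$ and positive at $p_N$. So appending $p_N+t(p_N-p_1)$ preserves (2) for every $t>1$.

Fix the least $N$ with $\alpha_N\le1/100$, and put $\alpha=\alpha_N$. Then
$$1/400<\alpha\le1/100,\qquad N\le d+O(\sqrt d).\tag{4}$$
The core consists of $N$ objects with constraints (2). We write $o=p_1$ and scale every solution so that $|op_N|=1$. Every solution in $\mathbb R^d$ then satisfies
$$|op_2|^2\le\alpha .$$
By compactness, some limit of solutions attains equality. This limit is the ideal core, up to an isometry to be chosen later.

### B. Links and gauges

Let $\Pi$ be the plane of the first two coordinates. We place $o$ in $\Pi$.

We will need to demand $|ab|<|a'b'|$ for disjoint pairs, where $b,a'\in\Pi$ and the ideal lengths satisfy $|ab|\le|a'b'|=\lambda$. To do so, add a path $b=w_0,w_1,\dots,w_k=a'$ whose interior vertices are new objects, and impose
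$$|ab|<|w_0w_1|<\dots<|w_{k-1}w_k|<|a'b'|.$$
We call this a *link*. Its ideal position is a non-collinear path in $\Pi$ with all steps of length $\lambda$.

For such a path, the step lengths have independent gradients with respect to the interior vertices, since a dependence would force all steps to be parallel. The path can therefore be adjusted smoothly to small changes in its endpoints and step lengths. In particular, suppose solutions approach the ideal positions, keep $b,a'$ in $\Pi$, and satisfy $|ab|<|a'b'|$. Choosing increasing steps that tend to $\lambda$ extends them to solutions of the link that approach its ideal position.

**Lemma 4.** *Let $b,b'\in\Pi\setminus\{0\}$ and $\lambda>0$. There is a non-collinear path in $\Pi$ from $b$ to $b'$, with steps of length $\lambda$, whose interior vertices have nonzero first coordinates and distinct norms outside any given finite set.*

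*Proof:* Follow closely any non-collinear path with steps $\lambda$ from $b$ to $b'$. Each new vertex is chosen on a circle not centered at $0$, where only finitely many points are forbidden. We can thus reach a permitted vertex $w$ with $\|w-b'\|<\lambda/2$ and $\|w\|\ne\|b'\|$.

We finish with a path $w,w',w'',b'$. Suppose $\|w\|>\|b'\|$, the other case being symmetric. An arc of choices of $w'$ has $\|w'\|>\|b'\|+\lambda$. For each choice, the circles of radius $\lambda$ about $w'$ and $b'$ meet at a point $w''$, and $\|w''\|<\|w'\|$. Each $w''$ arises from at most two choices of $w'$, so only finitely many choices are forbidden. ■

Call an object $q$ a *gauge of value $\beta$* if $|oq|^2\le\beta$ in every solution, with equality in the ideal position. Thus $p_2$ is a gauge of value $\alpha$.

Given gauges $q,q'$ of values $\beta,\beta'$, each of the following gadgets produces a new gauge $c$. Inequalities between disjoint pairs are imposed by links. All input and output values will lie in $[1/400,1]$.

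1. *Segment.* Place $o,a,c$ in order on a line, with ideal steps $\sqrt\beta$ and $\sqrt{\beta'}$. Demand $|oa|<|oq|$ and $|ac|<|oq'|$. The value is $(\sqrt\beta+\sqrt{\beta'})^2$.
2. *Rectangle.* Place a rectangle $o,a,c,b$ with ideal side lengths $\sqrt\beta$ and $\sqrt{\beta'}$. Demand $|oa|,|bc|<|oq|$, as well as $|ob|,|ac|<|oq'|$ and $|oc|<|ab|$. The value is $\beta+\beta'$.
3. *Rhombus.* Place a rhombus $o,a,c,b$ with ideal side length $\sqrt\beta$ and diagonal $|ab|=1$. Demand that its four edges be shorter than $|oq|$, and that $|op_N|<|ab|$. The value is $4\beta-1$.

The first bound is the triangle inequality. The other two follow from
$$|oc|^2+|ab|^2\le|oa|^2+|ac|^2+|cb|^2+|bo|^2,$$
which holds in every dimension because the difference is $\|x_o+x_c-x_a-x_b\|^2$.

The ideal positions remain a limit of solutions. Given a nearly ideal solution of the earlier constraints, place the new corners in $\Pi$ with edges slightly shorter than $|oq|$ and $|oq'|$. Make the rectangle's angle at $o$ slightly obtuse, or the rhombus's diagonal $ab$ slightly longer than $1$. Then adjust the links.

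Every link to a pair $oq$ or $op_N$ is attached at $o$. A gadget together with its links can therefore be rotated about $o$ in $\Pi$, independently of everything else.

By Lemma 4, we can give the objects of a gadget distinct ideal positions. Such a choice persists under small changes of $(\beta,\beta')$, and these parameters range over a compact set. So we may assume that every gadget has $O(1)$ objects, whose ideal distances from each other and from $o$ lie between two positive absolute constants.

The number $\alpha$ is not known explicitly. Whatever its value, other lengths can be approximated quickly.

**Lemma 5.** *For $t\in[1/16,1/2]$ and $0<\delta<\alpha$, a gauge with value in $(t,t+\delta]$ can be built from $O(\log(1/\delta))$ gadgets.*

*Proof:* A rectangle gives the value $2\alpha$. A segment then gives $\theta\alpha$, where $\theta=3+2\sqrt2$.

Starting from $\beta=\alpha$, repeat the following round. Choose a digit $j\in\{0,1,2,3\}$, and use rectangles to add $\theta\alpha$ to the current value $j$ times. Then add $\alpha$ until the value first reaches or passes $(1+\alpha)/4$, and apply a rhombus. Since $(5+3\theta)\alpha<1/4$, a round takes a value in $[\alpha,5\alpha)$ to another value in that interval. By (4), it uses $O(1)$ gadgets.

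The number $\varphi=\beta/(4\alpha)\in[1/4,5/4)$ is determined by its residue modulo $1$. A round acts by
$$\varphi\longmapsto4\varphi+j\theta-\frac1{4\alpha}\pmod1.$$
After $k$ rounds, $\varphi\equiv\varphi_k+J\theta$. Here $\varphi_k$ does not depend on the digits, and $J$ is any integer we choose in $[0,4^k)$.

The quadratic irrational $\theta$ has bounded partial quotients, so these multiples are $O(4^{-k})$-dense modulo $1$. Hence $O(\log(1/\delta))$ rounds reach any prescribed subinterval of $[\alpha,5\alpha)$ of length $\delta$.

Choose an integer $i\ge0$ with $t-i\alpha\in[\alpha,2\alpha)$. Reach $(t-i\alpha,\ t-i\alpha+\delta]$, and then add $\alpha$ another $i=O(1)$ times. ■

### C. The ruler

On a line, a tie is a three-term arithmetic progression. We build a set of integers with about one progression per element. The same constraints will both break the ties and hold the points in place.

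Put $s=2\lceil n^{1/3}\rceil$. We maintain a set of integers $Z\subset[0,R]$, a subset $F$ with no progression, and a subset $P$ of *pins*. Start with $Z=F=P=\{0\}$ and $R=1$. One step sets $L=2^{s+3}R$ and
$$
\begin{aligned}
F'&=\{2^k(L+a):a\in F,\ 0\le k\le s\},\\
Z'&=\{0\}\cup(L+Z)\cup2^s(L+Z)\cup F',\\
P'&=\{0\}\cup(L+P)\cup2^s(L+P),\qquad R'=2^{2s+4}R.
\end{aligned}
$$
Take three steps. Before the third, replace $F$ by any $j$ of its $(s+1)^2$ elements. The final set $Z$ is the ruler. It has $15$ pins and $R=2^{6s+12}$, and neither the pins nor $R$ depend on $j$.

For every progression $a<b<c$ in $Z$, impose
$$|bc|<|ba|.\tag{5}$$
For $\gamma>0$, the positions $\gamma z-\zeta z^2$ on a line satisfy (5) for all small $\zeta>0$. We may therefore use $\gamma z$ as ideal positions.

We use one elementary fact twice. Suppose $z$ lies on a segment $[A,B]$ of length at most $1$, and $0\le\delta\le1$. If the distances of $y$ from $A$ and $B$ exceed those of $z$ by at most $\delta$, then
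$$\|y-z\|^2\le3\delta.\tag{6}$$
Indeed, for $z=(1-t)A+tB$,
$$\|y-z\|^2=(1-t)\big(\|y-A\|^2-\|z-A\|^2\big)+t\big(\|y-B\|^2-\|z-B\|^2\big).$$

**Lemma 6.** *The ruler has $2s^2+4s+9+(s-1)j$ objects and $|Z|+O(s^2)$ constraints. Suppose $\gamma R\le1$ and $\varepsilon=2^{s+4}\delta^{1/8}\le2^{-s-4}$. If a solution of (5) has every pin within $\delta$ of its ideal position, then every ruler object is within $\varepsilon$ of its ideal position.*

*Proof:* Each nonzero element of $Z'$ has the form $2^kL+2^ka$, with $0\le2^ka\le L/8$. Call $k$ its level. In an equation $u+w=2v$, the multiples of $L$ and the remainders must balance separately.

A progression without $0$ therefore lies in a single level. That level is $0$ or $s$, because $F$ has no progression. The progressions with $0$ are exactly
$$\big(0,\ 2^k(L+a),\ 2^{k+1}(L+a)\big),\qquad a\in F,\ 0\le k<s.$$
In particular, $F'$ has no progression. If $T$ counts progressions, then
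$$T'=2T+s|F|,\qquad |Z'|=1+2|Z|+(s-1)|F|.$$
Three steps give the stated size and $T=2s^2+6s+sj=|Z|+O(s^2)$.

Put $\delta_0=\delta$ and $\delta_{i+1}=(2^{s+4}\delta_i)^{1/2}$, so that $\delta_0\le\dots\le\delta_3\le\varepsilon$. We show by induction that the error is at most $\delta_i$ in any scaled and translated copy, of length at most $1$, of the set obtained after $i$ steps. The case $i=0$ is immediate.

In the next step, the object $0$ and the two copies of the previous set have error at most $\delta_i$. Fix $a\in F$. Let $y_k$ be the position of $2^k(L+a)$, let $y_*$ be that of $0$, and let $g$ be the ideal distance from $0$ to $L+a$. By (5), $\|y_{k+1}-y_k\|<\|y_k-y_*\|$. The triangle inequality gives
$$\|y_k-y_*\|\le2^k(g+2\delta_i),\qquad\|y_k-y_s\|\le(2^s-2^k)(g+2\delta_i).$$
So the distances from $y_k$ to the two ideal endpoints exceed their ideal values by at most $2^{s+2}\delta_i\le1$. By (6), the error of $y_k$ is at most $\delta_{i+1}$. ■

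### D. Placing the objects

All objects outside the ruler are called *helpers*. We cannot afford to list how each ruler object ranks the helpers. Instead, we put a very short ruler at the origin and arrange that the helpers, in order of distance, lie alternately to its left and right. The rankings at the two ends of the ruler will then imply the rest.

Let $e$ be the first coordinate vector, and let $C$ be a large absolute constant. Define $\tau,\gamma,\varepsilon,\eta$ by
$$\tau=n^{-C},\qquad\gamma=\tau^2/R,\qquad\varepsilon=\gamma\tau^2=2^{s+4}(3\sqrt\eta)^{1/8}.$$
Then $\log(1/\eta)=O(s+\log(1/\tau))=O(s)$. Constants in counts of objects and constraints may depend on $C$. Those in distance estimates do not.

The ruler has ideal positions $\gamma ze$, so its length is at most $\tau^2$. Add two helpers, called *guards*, at $-\tau e/4$ and $\tau e/2$.

*Step 1: the frame.* Put $A=-e/3$, $B=2e/3$ and $o=(\sigma,1)\in\Pi$, where $\sigma=O(n\tau)$ is chosen in Step 2. Demand $|op_N|<|AB|$. For each of the $17$ pins and guards $z$, demand
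$$|zA|<|oq_z|,\qquad|zB|<|oq'_z|.$$
Here $q_z,q'_z$ are gauges from Lemma 5. Their ideal distances from $o$ exceed the ideal values of $|zA|$ and $|zB|$, respectively, by amounts in $(0,\eta]$. This takes $O(s)$ gadgets. The ideal positions are still a limit of solutions, since we can move $B$ slightly outward.

The $35$ links used here join $o$ to $A$ or $B$. Together with $o,A,B$, they form the *frame*. To place them, first fix a reference frame with $\sigma=0$ and steps of length exactly $1$, $1/3$ or $2/3$. By Lemma 4, its objects can have distinct norms and, except for $o$, nonzero first coordinates. This choice does not depend on $n$ or $d$. Smooth adjustment places the actual frame within $O(n\tau)$ of it.

*Step 2: the core.* We use the following standard estimate. If $\nu$ is a uniform unit vector in $\mathbb R^k$, $k\ge2$, and $\|w\|$ is bounded below by a positive constant, then
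$$\Pr\big(\langle w,\nu\rangle\text{ lies in a given interval of length }\delta\big)=O(\sqrt{k\delta}).\tag{7}$$

For a unit vector $\nu\in\mathbb R^d$, put $r_i=\|\nu+p_i-p_1\|$. Ideal core points are at least $1/20$ apart, so (7) applies to $r_i^2$ for $i\ge2$ and to $r_i^2-r_l^2$ for $i\ne l$. A union bound over $O(n^2)$ events gives a $\nu$ for which each $r_i$, $i\ge2$, is at least $\sqrt\tau$ away from

- every other $r_l$;
- every norm in the reference frame;
- every core distance $|p_ip_l|$.

Assign alternating signs to the core objects in order of $r_i$. We next find a direction orthogonal to $\nu$ that realizes most of these signs.

By Lemma 3, the map $\Phi(v)=(\langle v,p_i-p_1\rangle)_{i\le N}$ has at least $N-O(\sqrt N)$ singular values of size at least $1/40$. Let $Y$ be the span of the corresponding right singular vectors. Then $W=\Phi(Y\cap\nu^\perp)$ has codimension $t=O(\sqrt N)$ in $\mathbb R^N$.

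Write $W$ as the kernel of a $t\times N$ matrix, and choose $t$ columns with the largest absolute determinant. Call their indices *exceptional*. By Cramer's rule, every other column is a combination of these with coefficients in $[-1,1]$. The assigned signs on the other indices therefore extend to a vector $f\in W$ with all $|f_i|\le N$.

Its preimage in $Y\cap\nu^\perp$ has norm at most $40N^{3/2}$. Normalizing gives a unit vector $v\perp\nu$ such that, for every non-exceptional $i$, the number $\langle v,p_i-p_1\rangle$ has the assigned sign and magnitude at least $1/(40N^{3/2})$. If all indices are exceptional, take any unit $v\perp\nu$.

Move the core isometrically so that $v,\nu$ become the first two coordinate vectors and $p_1=(\sigma,1)$. Choose $\sigma\in[0,(2N+1)\tau]$ so that every core object has first coordinate of magnitude at least $\tau$. This is possible because each object excludes an interval of length $2\tau$. For large $C$, this shift preserves the signs of the non-exceptional objects and at least half of each separation listed above.

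*Step 3: the gadgets.* Rotate the gadgets about $o$, one at a time, by uniform random angles. For distinct objects $w,w'\ne o$ of a gadget, each of
$$\langle w,e\rangle,\qquad\|w\|^2,\qquad\|w\|^2-\|w'\|^2$$
is a constant plus a sinusoid in the angle, with amplitude bounded below. There are $O(n+\log(1/\tau))$ helpers so far. By (7) with $k=2$ and a union bound, we can ensure the following: apart from the guards, all helpers have first coordinates of magnitude at least $\tau$, and their norms differ by at least $\tau$.

*Step 4: spacers.* Call a helper *left* or *right* according to the sign of its ideal first coordinate. Sort the helpers by norm. Whenever two consecutive helpers are both left or both right, insert a new helper on the opposite half of the first axis, at their average norm. We call it a *spacer*. Each insertion is next to a non-core helper or an exceptional core object. The number of helpers is now
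$$h_0=N+O(\sqrt d+s).$$

Nothing in Steps 1–4 depends on the ruler parameter $j$. Assume for now that
$$n\ge h_0+2s^2+5s+9.\tag{8}$$
Since $s-1$ is odd and $(s-1)(s+1)^2>n$, Lemma 6 lets us choose $j$ so that $n-h_0-|Z|$ is even and lies in $[0,2s)$. Insert that many further spacers on the first axis, with alternating signs and equally spaced norms between those of the last two helpers.

There are now exactly $n$ objects. The set $H$ of helpers has size $N+O(\sqrt d+s)$. In order of norm, the helpers alternate between left and right, and consecutive norms differ by at least $\tau/(8s)>2\tau^2$.

### E. Validating the certificate

The constraints imposed so far have an open set of solutions, with the ideal positions in its closure. Choose a tie-free solution $x$ close enough that every strict inequality between ideal distances persists.

Let $S$ consist of all those constraints, together with three more families that $x$ satisfies:

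- **(a)** Each helper other than a guard is closer to the guard on its side than to the ruler object $0$.
- **(b)** Each end of the ruler ranks $H$ in order of ideal norm. We include the consecutive comparisons.
- **(c)** For each helper, we include the consecutive comparisons in its ranking of all other objects in $x$. We omit those involving only core objects, and those in which both ranked objects belong to the ruler.

Families (a) and (b) have $O(|H|)$ constraints. For (c), first consider a core anchor other than $o$. By Step 2, no core object falls between two ruler objects in its ranking. So all but two of its included comparisons involve a non-core helper, and it contributes $O(\sqrt d+s)$ constraints. Each of the remaining $O(\sqrt d+s)$ anchors contributes at most $2|H|$. Hence
$$
|S|\le\tbinom N2+|Z|+O(s^2)+O\big(|H|(\sqrt d+s)\big)
\le n+\frac{d^2}2+O(d^{3/2}+ds+s^2).\tag{9}
$$

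**Lemma 7.** *The set $S$ is a certificate for $x$.*

*Proof:* Let $y$ be any solution of $S$ in $\mathbb R^d$, scaled so that $|op_N|=1$.

*The ruler is in place.* The frame gives $1<|AB|\le1+2\eta$. Apply an isometry that puts $A$ at its ideal position and $B$ on the first axis to its right. By (6), all pins and guards are within $3\sqrt\eta$ of their ideal positions. By Lemma 6, all ruler objects and guards are within $\varepsilon$ of theirs.

*The helpers are bounded.* The core lies within distance $1$ of $o$, and gadget corners lie within distance $2$ of $o$. Each link has $O(1)$ steps, all of length at most $2$, and one link joins $o$ to $A$. So all helpers other than spacers have norm $O(1)$. The last helper in order (b) is not a spacer, so the spacers also have norm $O(1)$.

*Each helper sees the ruler in order.* By (a), a right helper $h$ other than the guard satisfies
$$\|y_h-\tau e/2\|^2<\|y_h\|^2+O(\varepsilon).$$
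Thus $\langle y_h,e\rangle\ge\tau/4-O(\varepsilon/\tau)$. Similarly, a left helper has $\langle y_h,e\rangle\le-\tau/8+O(\varepsilon/\tau)$. The guards satisfy these bounds too. So the first coordinate of every helper has its ideal sign and magnitude at least $\tau/10$.

For ruler objects $z<z'$,
$$
|hz|^2-|hz'|^2=\gamma(z'-z)\big(2\langle y_h,e\rangle-\gamma(z+z')\big)+O(\varepsilon).
$$
The main term has magnitude at least $\gamma(\tau/5-2\tau^2)$, while $\varepsilon=\gamma\tau^2$. Hence distance from a right helper strictly decreases along the ruler, and distance from a left helper strictly increases.

*Every query is settled.* There are four cases.

1. The anchor is a helper. Each consecutive comparison in its ranking belongs to (c), follows from (2), or follows from the monotonicity just proved.
2. The anchor $z$ is in the ruler and the other two objects are helpers. Let $h,h'$ be consecutive helpers in order of norm. One is left and the other right, so $|zh'|-|zh|$ is monotone in $z$. By (b), it is positive at both ends of the ruler, and hence throughout. Transitivity settles all other pairs.
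3. The anchor and exactly one other object are in the ruler. That object is the closer one, because the ruler lies within $2\tau^2$ of the origin and every helper has norm at least $\tau/10$.
4. All three objects are in the ruler. If the two ideal distances are equal, (5) settles the query. Otherwise they differ by at least $\gamma>4\varepsilon$, and the ideal answer holds.

In each case the answer is the same for all solutions of $S$, including $x$. ■

**Theorem 3.** *For all $d\ge2$ and $n\ge d+2$, some tie-free embedding of $n$ objects in $\mathbb R^d$ has a certificate of size at most*
$$n+d^2/2+O\big((n+d^2)^{5/6}\big),$$
*where the implied constant is absolute.*

*Proof:* If (8) holds, use Lemma 7 and (9), with $s=O(n^{1/3})$. Otherwise $n\le d+O(\sqrt d+n^{2/3})$, and hence $n\le d+O(d^{2/3})$. In that case (3) gives a certificate of size at most $d^2/2+O(d^{5/3})$. ■

Theorems 1 and 3 together prove (1).

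## V. Discussion

Every side belongs to every certificate. Theorems 2 and 3 therefore show that the least number of sides of a cell is $\Theta(n+d^2)$. When $d\to\infty$ and $d=o(n)$, this is much smaller than the dimension $dn$ of the cell.

The same quantity governs random queries. Theorem 2 of [1] states that $\Omega(n^3)$ of them are needed. We can now give the order of the largest fraction that any embedding allows us to omit.

**Corollary 1.** *Let $d\ge2$ and $n\ge d+2$. Select $k$ of the $Q=n\binom{n-1}{2}$ queries uniformly without replacement. For every tie-free embedding, the answers form a certificate with probability at least $1/2$ only if*
$$k\ge\Big(1-\frac8{n+d^2}\Big)Q.$$
*For some tie-free embedding, $k\ge(1-c/(n+d^2))Q$ suffices, where $c>0$ is an absolute constant.*

*Proof:* By Theorem 2, every cell has at least $(n+d^2)/11$ sides. All of them are selected with probability at most $(k/Q)^{(n+d^2)/11}$. The first claim follows because $11\ln2<8$. For the second, the certificate $S$ of Theorem 3 fails to be selected in full with probability at most $|S|(1-k/Q)$. ■

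A short certificate need not be easy to find. A relabeling that preserves a cell and fixes one object must fix that object's ranking, so it is the identity. The relabelings of any tie-free embedding thus occupy at least $(n-1)!$ cells. Every deterministic query strategy needs $\Omega(n\log n)$ queries on one of them. For $2\le d\le\sqrt n$, it follows that no such strategy stays within a constant factor of the shortest certificate on every input.

## VI. Final remarks and extensions

Our example is far from typical. When $n$ is much larger than $d$, most of its objects lie very close to a line, and it uses scales as small as $2^{-\Theta(n^{1/3})}$. Its certificate is nevertheless valid against every competing embedding in $\mathbb R^d$. The result identifies the best lower bound that holds for all embeddings. It is consistent with the worst-case bound of [1] and makes no claim about random point sets or noisy answers.

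The two bounds in (1) agree to first order when $n/d^2$ tends to zero or infinity. When $n$ is of order $d^2$, they differ by a factor of at most $2+o(1)$. We do not know whether the costs $n$ and $d^2/2$ must add in that range, or whether the same constraints can serve both purposes.
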